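# NONPARAMETRIC CONFIDENCE SETS FOR ALL LIPSCHITZ DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Running Head: Confidence Sets for Lipschitz Estimators

We show that Stein's pivot method gives a confidence ball for every density estimator that is a Lipschitz function of the first $p$ empirical basis coefficients. This class contains all least squares estimators with a convex penalty or constraint. We estimate the loss by $K$-fold cross-validation and prove a Normal approximation for the error, with a consistent variance estimator, whenever $K\ll p\ll n/K$. The ball uses the whole sample and is honest over all densities with a fixed upper bound. Its coverage is asymptotically exact unless the variance of the pivot degenerates. The conditions $K=o(p)$ and $p=o(n)$ cannot be relaxed. In particular, the result is false for leave-one-out cross-validation and for Stein's unbiased risk estimate. The construction also applies to a Normal mean.

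AMS 2000 subject classification. Primary 62G07, 62G15; secondary 60F05, 62G20.

Keywords and Phrases: Confidence sets, density estimation, convex regularization, cross-validation, Stein's method.

## 1 Introduction

This paper extends the pivot method of Stein (1981) and Beran and Dümbgen (1998) to arbitrary Lipschitz estimators. Our aim is to attach a calibrated confidence ball to a density estimator without analyzing that estimator, and without reserving part of the sample for the radius.

Let $f_p$ be the projection of the density $f$ onto the constants and $p$ further basis functions. Jang, Genovese and Wasserman (2004) gave a confidence ball for $f_p$ based on monotone linear shrinkage. They assumed that $f$ is smooth and that $p=o(n^{1/3})$, and they asked whether the growth condition could be weakened.

We start from any Lipschitz map $T$ of the vector of empirical coefficients and construct a ball $\mathcal C_p$ with

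$$\liminf_{n\to\infty}\ \inf_{T}\ \inf_{f\le M}P_f(f_p\in\mathcal C_p)\ge1-\alpha \tag{1}$$

whenever $p\to\infty$ and $p=o(n)$. The first infimum is over all maps with a given Lipschitz constant. The coverage tends to $1-\alpha$ when the pivot is nondegenerate. If $L_p$ is the actual loss of the center, the squared radius is $L_p+O_P(\sqrt p/n+\sqrt{L_p/n})$.

The map $T$ need not act coordinatewise, be close to linear, or have small risk. In this generality the choice of loss estimate is decisive. Cross-validation with $K$ folds gives a Normal pivot if $K\ll p\ll n/K$. If $K$ is of order $p$ or larger, there is a convex penalty for which no studentization gives a standard Normal limit.

## 2 Review of the Pivot Method

Let $Y\sim N(\theta,I_p)$ and let $T(Y)$ estimate $\theta$. Stein (1981) proposed to compare the loss $|T(Y)-\theta|^2$ with

$$\mathrm{SURE}=|Y-T(Y)|^2+2\operatorname{div}T(Y)-p,$$

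and to invert a Normal approximation for the difference. Beran and Dümbgen (1998) justified this for linear shrinkage tuned over a class with a finite uniform entropy integral, the REACT method. Genovese and Wasserman (2005) treated wavelet soft thresholding. In both cases the pivot is, for a fixed tuning parameter, a sum of independent terms, one for each coordinate.

A general Lipschitz estimator has no such structure. Extending an identity of Stein, Bellec and Zhang (2021) showed that the variance of its pivot is

$$\mathbb E\big[4|Y-T(Y)|^2+4\operatorname{tr}\{(\nabla T(Y))^2\}\big]-2p. \tag{2}$$

Their confidence regions approximate $\mathrm{SURE}$ minus the loss by $|Y-\theta|^2-p$ and bound the remainder. This is asymptotically exact when the risk and $\mathbb E\operatorname{tr}\{(\nabla T)^2\}$ are $o(p)$. We need no such restriction. Theorem 3.4 shows that without one, the SURE pivot need not be Normal.

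For densities, Robins and van der Vaart (2006) and Bull and Nickl (2013) obtain balls of optimal order by splitting the sample. Lerasle (2012) avoids splitting for projection estimators. These balls are calibrated by probability inequalities, so their coverage is conservative.

Limit theorems for cross-validation usually assume a stability condition that makes the covariance between folds negligible (Bayle et al. 2020; Austern and Zhou 2025). Here that covariance supplies half of the variance even when $T$ is the identity. Fava (2026) allows such covariance under a locality hypothesis that must be checked for each estimator, and Pintelas (2027) proves Normality for ridge regression. We derive the concentration needed for Normality from the Lipschitz condition alone.

## 3 Density Estimation

Let $Y_1,\dots,Y_n$ be independent with density $f$ on $[0,1]$. Let $1,\phi_1,\dots,\phi_p$ be orthonormal, and suppose that

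$$f(y)\le M,\qquad \sum_{j=1}^p\phi_j(y)^2\le Mp\qquad\text{for all }y. \tag{3}$$

The cosine basis satisfies the second condition with $M=2$. Write $X_i=(\phi_1(Y_i),\dots,\phi_p(Y_i))^T$, $\theta=\mathbb EX_1$ and $\Sigma=\operatorname{Cov}(X_1)$, so that $f_p=1+\sum_j\theta_j\phi_j$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

Let $T:\mathbb R^p\to\mathbb R^p$ be any map, possibly depending on $n$, such that

$$|T(z)-T(z')|\le A|z-z'|.$$

The constants $M$ and $A$ are fixed and need not be known. Throughout, $C$ denotes a constant that depends only on them.

Divide the sample into $K\ge2$ folds of equal size $m=n/K$, and let $\kappa=K/(K-1)$. (If $K$ does not divide $n$, first discard fewer than $K$ observations.) Let $\bar X$, $\bar X_k$ and $\bar X_{-k}$ be the means of the $X_i$ over the sample, over fold $k$, and outside fold $k$. The center of the ball is

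$$\widehat\theta=\frac1K\sum_{k=1}^KT_k,\qquad T_k=T(\bar X_{-k}). \tag{4}$$

By Jensen's inequality, its risk is at most that of $T$ applied to $n(1-1/K)$ observations. We estimate the loss $L_p=|\widehat\theta-\theta|^2$ by

$$S_p=|\widehat\theta|^2-\frac2K\sum_k\langle T_k,\bar X_k\rangle+\frac1K\sum_k\langle\bar X_{-k},\bar X_k\rangle . \tag{5}$$

This is a form of the least squares cross-validation score of Rudemo (1982), plus an unbiased estimate of $|\theta|^2$. The pivot and its variance are

$$B_p=n(L_p-S_p),\qquad \tau^2=\operatorname{Var}(B_p).$$

Let $b=\mathbb E\widehat\theta-\theta$ be the bias, and put

$$\delta=\frac Kp+\frac{Kp}n,\qquad q=p+n|b|^2,\qquad \bar\lambda=\frac{n\,\mathbb E\,(T_1-\theta)^T\Sigma(\bar X_{-1}-\theta)}{\kappa\operatorname{tr}\Sigma^2}, \tag{6}$$

with $0/0=0$. The number $\bar\lambda$ is an average shrinkage factor: it equals $\lambda$ when $T(z)=\lambda z$.

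To estimate $\tau^2$, let $\widehat\Sigma$ and $\widehat\Sigma_k$ be the unbiased sample covariance matrices of the $X_i$ over the sample and over fold $k$. Let

$$J_k=h^{-1}\,\mathbb E_Z\big[T(\bar X_{-k}+hZ)Z^T\big],\qquad Z\sim N(0,I_p),\qquad h=\frac{\kappa\,\delta^{1/4}}{\sqrt{Kn}}.$$

This is the Jacobian of a smoothed version of $T$, and it involves only evaluations of $T$. In analogy with (2), define

$$\widehat V=\frac{4n}K\sum_k(\bar X_{-k}-T_k)^T\widehat\Sigma_k(\bar X_{-k}-T_k)+\frac4{(K-1)^2}\sum_{k\ne l}\operatorname{tr}(J_k\widehat\Sigma J_l\widehat\Sigma)-2\kappa\operatorname{tr}\widehat\Sigma^2. \tag{7}$$

The following theorem is the main result. In it, $d_W$ is the Wasserstein distance, the largest difference in expectation over 1-Lipschitz functions.

**THEOREM 3.1.** *Suppose that $\delta\le1$. Then $\mathbb EB_p=0$,*

$$4n\,b^T\Sigma b+2\kappa(2\bar\lambda-1)^2\operatorname{tr}\Sigma^2\ \le\ \tau^2\ \le\ Cq, \tag{8}$$

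*and*

$$d_W\big(B_p/\tau,\ N(0,1)\big)\le C\delta^{1/4}\frac q{\tau^2},\qquad \mathbb E|\widehat V-\tau^2|\le C\delta^{1/4}q. \tag{9}$$

The variance can vanish, as it does for $T(z)=(z+\theta)/2$, and then the first bound in (9) is void. We therefore put a small floor under $\widehat V$. Choose $\eta=\eta_n$ with $\delta^{1/8}\le\eta\to0$, and let

$$\widehat\tau^2=\max\{\widehat V,\ \eta(p+n|S_p|)\}.$$

For $0<\alpha<1/2$, with $z_\alpha$ the upper $\alpha$ Normal quantile, define

$$\mathcal D_p=\Big\{\vartheta:\ |\vartheta-\widehat\theta|^2\le S_p+\frac{z_\alpha\widehat\tau}n\Big\},\qquad \mathcal C_p=\Big\{1+\sum_j\vartheta_j\phi_j:\ \vartheta\in\mathcal D_p\Big\}. \tag{10}$$

If $p\to\infty$ and $p=o(n)$, then $\delta\to0$ for every fixed $K$, and also for $K\to\infty$ slowly enough.

**THEOREM 3.2.** *Suppose that $\delta\to0$.*

1. *The sets $\mathcal C_p$ satisfy (1).*

2. *Along any sequence $(f,T)$ with $\tau^2/(\eta q)\to\infty$,*
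$$B_p/\widehat\tau\rightsquigarrow N(0,1)\qquad\text{and}\qquad P_f(f_p\in\mathcal C_p)\to1-\alpha .$$
*This is the case if $f\ge c>0$ and $\liminf\,(n|b|^2/p+|2\bar\lambda-1|)>0$.*

3. *Uniformly in $f$ and $T$, the squared radius is $L_p+O_P\big(\sqrt p/n+\sqrt{L_p/n}\big)$.*

Thus, for densities bounded below, exactness can fail only if the estimator is nearly unbiased and also shrinks by one half on average. A term of order $\sqrt p/n$ in the squared radius is unavoidable already in the Normal model (Li 1989).

With enough folds, the same radius serves for the original estimator $T(\bar X)$.

**THEOREM 3.3.**

1. *Let $\epsilon=\sqrt p/K+p\log n/\sqrt n$. If $\delta\le1$, then*
$$n\,\mathbb E\,\big|\,|T(\bar X)-\theta|^2-L_p\big|\le C\epsilon\sqrt q. \tag{11}$$
*If $\delta\to0$ and $\epsilon^2=o(\eta)$, then Theorem 3.2 remains true with $T(\bar X)$ as the center and $|T(\bar X)-\theta|^2$ as the loss.*

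2. *Let $Y\sim N(\theta,I_p)$ and $K=\lceil p^{2/3}\rceil$. Draw independent standard Normal vectors $Z_1,\dots,Z_K$, and set $\bar X_k=Y+\sqrt K(Z_k-\bar Z)$. Let $\bar X_{-k}$ be the mean of the $\bar X_l$ with $l\ne k$. Use the definitions above with $n=1$, $\Sigma=\widehat\Sigma=\widehat\Sigma_k=I_p$, $\delta=K/p$ and $\eta=\delta^{1/8}$. Then (8) and (9) hold for $K<p$. As $p\to\infty$, the conclusions of Theorem 3.2 hold for the ball centered at $T(Y)$, with $\theta$ ranging over all of $\mathbb R^p$.*

Suitable $K$ and $\eta$ for the first part exist whenever $p\to\infty$ and $p\log n=o(\sqrt n)$. This includes the whole range $p=o(n^{1/3})$. The artificial folds in the second part are a case of the antithetic randomization of Liu, Panigrahi and Soloff (2024).

The last theorem shows that the restrictions on $K$ and $p$ are needed even for the estimators

$$T(z)=\arg\min_{\vartheta}\ \tfrac12|z-\vartheta|^2+\operatorname{pen}(\vartheta), \tag{12}$$

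where the penalty is convex, proper and lower semicontinuous. These maps are 1-Lipschitz (Moreau 1965).

**THEOREM 3.4.** *Let $p\to\infty$. In each of the following settings there are estimators (12) with $\liminf P(B_p>0)>1/2$. Hence $B_p/\widehat\sigma$ does not converge to $N(0,1)$ for any positive random $\widehat\sigma$.*

1. *$f=1$, the $\phi_j$ are the Rademacher functions, and $\liminf K/p>0$. This includes $K=n\ge p$.*
2. *$Y\sim N(0,I_p)$, and $B_p$ is the loss minus SURE.*
3. *$f=1$, the $\phi_j$ are the Haar functions, $p+1=2n$ is a power of two, and $K$ is arbitrary.*

## 4 Proof of the Theorems

Let $x_i=(X_i-\theta)/\sqrt n$, and let $x$ denote a further independent copy. For $v\in\mathbb R^p$ we have $\operatorname{Var}\langle v,X_1\rangle\le\int(\sum_jv_j\phi_j)^2f\le M|v|^2$. Hence

$$\mathbb Ex=0,\qquad \mathbb Exx^T=\Sigma/n,\qquad\|\Sigma\|_{op}\le M,\qquad |x|\le\beta\equiv2\sqrt{Mp/n}. \tag{13}$$

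The proof of Theorem 3.1 uses no other property of the observations. It has four steps.

Step 1. Express $B_p$ through a Lipschitz vector field, bound its variance, and smooth the field.

Step 2. Use Stein's method to reduce Normality to the concentration of one random variable $\Gamma$.

Step 3. Show that $\Gamma$ is concentrated.

Step 4. Show that $\widehat V$ estimates the mean of $\Gamma$.

The reduction in Step 2 is of the kind used by Chatterjee (2008). Step 3 is the main one, and it rests on two lemmas in the Appendix.

**Step 1.** Let $\xi_k$ be the sum of the $x_i$ in fold $k$, and put

$$\xi=\sum_k\xi_k,\qquad \xi_{-k}=\xi-\xi_k,\qquad y_k=\kappa\xi_{-k}=\sqrt n(\bar X_{-k}-\theta).$$

Define

$$w(y)=\sqrt n\{T(\theta+y/\sqrt n)-\theta\},\qquad u(s)=2w(\kappa s)-\kappa s.$$

Both maps are $C$-Lipschitz. Expanding (5) gives

$$L_p-S_p=\frac1K\sum_k\big\langle\bar X_k-\theta,\ 2(T_k-\theta)-(\bar X_{-k}-\theta)\big\rangle .$$

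In other words,

$$B_p=W(u),\qquad\text{where}\quad W(v)\equiv\sum_{k}\langle\xi_k,v(\xi_{-k})\rangle. \tag{14}$$

Since $\xi_k$ is centered and independent of $\xi_{-k}$, we have $\mathbb EW(v)=0$. By Minkowski's inequality,

$$\|W(v)\|_2^2\le MK\,\mathbb E|v(\xi_{-1})|^2. \tag{15}$$

Because $\mathbb Ew(y_1)=\sqrt n\,b$, we have $|w(0)|\le C\sqrt q$. By (13), any sum $\zeta$ of at most $n$ of the $x_i$ has $\mathbb E|\zeta|^4\le Cp^2$. Consequently

$$\mathbb E|v(\zeta)|^4\le Cq^2\quad\text{if $v$ is $C$-Lipschitz and }|v(0)|\le C\sqrt q. \tag{16}$$

We now prove (8). The $K$ diagonal terms in $\mathbb EW(u)^2$ sum to $\mathbb E\,u(\xi_{-1})^T\Sigma u(\xi_{-1})\le Cq$. Let $R=\xi-\xi_1-\xi_2$. Each off-diagonal term equals

$$\mathbb E\,\langle\xi_1,u(R+\xi_2)-u(R)\rangle\,\langle\xi_2,u(R+\xi_1)-u(R)\rangle,$$

because the terms containing $u(R)$ vanish on integrating out $\xi_1$ or $\xi_2$. This identity is known; see Kumar et al. (2013). By the Cauchy–Schwarz inequality, the term is at most $(C/K)\mathbb E|\xi_2|^2\le Cp/K^2$. Thus $\tau^2\le Cq$.

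For the lower bound, let $a=\mathbb Eu(\xi_{-1})=2\sqrt n\,b$ and $Q=\sum_{k\ne l}\langle\xi_k,\xi_l\rangle$. The variables $\langle a,\xi\rangle$ and $Q$ are centered and uncorrelated, and

$$\operatorname{Cov}(B_p,\langle a,\xi\rangle)=\operatorname{Var}\langle a,\xi\rangle=a^T\Sigma a,\qquad \operatorname{Var}Q=2\kappa^{-1}\operatorname{tr}\Sigma^2,$$

$$\operatorname{Cov}(B_p,Q)=2\,\mathbb E\,u(\xi_{-1})^T\Sigma\xi_{-1}=2(2\bar\lambda-1)\operatorname{tr}\Sigma^2.$$

Projecting $B_p$ onto these two variables gives the lower bound.

Next we smooth $u$. Put

$$t=\sqrt\delta/K,\qquad \tilde u(s)=\mathbb E\,u(s+\sqrt tZ),\qquad \widetilde W=W(\tilde u),\qquad\tilde\tau=\|\widetilde W\|_2 .$$

Then $p/(nt)\le\sqrt\delta\le1$, so Lemma A.1 applies. It gives $|u-\tilde u|\le C\sqrt{tp}$, and (15) gives

$$|\tau-\tilde\tau|\le\|B_p-\widetilde W\|_2\le C\delta^{1/4}\sqrt p. \tag{17}$$

The response of $\tilde u$ to one observation is described by the matrix

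$$G(s)=n\,\mathbb E[\tilde u(s+x)x^T].$$

We claim that

$$\|G(s)\|_{op}\le C,\qquad \|G(s)-\nabla\tilde u(s')\Sigma\|_F\le C\delta^{1/4}\sqrt p\quad\text{if }|s-s'|\le\beta. \tag{18}$$

For unit vectors $v$ and $v'$, Lemma A.1(c) and (13) give

$$v^TG(s)v'=n\,\mathbb E\,\langle v,\tilde u(s+x)-\tilde u(s)\rangle\langle x,v'\rangle\le C.$$

For the second claim, let $r(x)=\tilde u(s+x)-\tilde u(s)-\nabla\tilde u(s)x$. Lemma A.1(b) gives $|r(x)|\le C\beta^2/\sqrt t$. By inequality (27) of the Appendix,

$$\|G(s)-\nabla\tilde u(s)\Sigma\|_F=n\|\mathbb E\,r(x)x^T\|_F\le C\sqrt n\,\beta^2/\sqrt t\le C\delta^{1/4}\sqrt p.$$

Moving from $s$ to $s'$ changes $\nabla\tilde u$ by at most $C\beta/\sqrt t\le C\delta^{1/4}$ in Frobenius norm. This proves (18). Note also that $\|G\|_F$ and $\|\nabla\tilde u\|_F$ are at most $C\sqrt p$.

**Step 2.** Suppose that $x_1$ is in the first fold. Let $W^\circ$ be $\widetilde W$ with $x_1$ replaced by zero. Put $U=\tilde u(\xi_{-1})$, and $s_k=\xi_{-k}-x_1$ for $k\ge2$. Then

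$$D\equiv\widetilde W-W^\circ=\langle x_1,U\rangle+D',\qquad D'=\sum_{k\ge2}\langle\xi_k,\tilde u(s_k+x_1)-\tilde u(s_k)\rangle.$$

Define

$$\Gamma\equiv n\,\mathbb E\big[\langle x_1,U\rangle D\mid x_2,\dots,x_n\big]=U^T\Sigma U+\sum_{k\ge2}\langle\xi_k,G(s_k)U\rangle. \tag{19}$$

Let $\psi$ have a bounded Lipschitz derivative. By symmetry, and because $x_1$ is independent of $(U,W^\circ)$,

$$\mathbb E\,\widetilde W\psi(\widetilde W)=n\,\mathbb E\,\langle x_1,U\rangle\{\psi(\widetilde W)-\psi(W^\circ)\}.$$

Taking $\psi$ to be the identity shows that $\mathbb E\Gamma=\tilde\tau^2$. In general, a Taylor expansion about $W^\circ$ gives

$$\big|\mathbb E\,\widetilde W\psi(\widetilde W)-\tilde\tau^2\mathbb E\psi'(\widetilde W)\big|\le\|\psi'\|_\infty\mathbb E|\Gamma-\tilde\tau^2|+\|\psi''\|_\infty\Delta, \tag{20}$$

where $\Delta=\tilde\tau^2\mathbb E|D|+n\,\mathbb E\big[|\langle x_1,U\rangle|D^2\big]$.

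We bound $\Delta$. For fixed $v$, (13) and $Kp\le n$ give

$$\mathbb E\langle\xi_k,v\rangle^4\le\Big(\frac{3M^2}{K^2}+\frac{M\beta^2}K\Big)|v|^4\le\frac{C|v|^4}{K^2}.$$

The vector paired with $\xi_k$ in $D'$ is independent of $\xi_k$ and has length at most $C\beta$. Hence $\|D'\|_4\le C\sqrt{Kp/n}$. By (13) and (16),

$$\|\langle x_1,U\rangle\|_2\le C\sqrt{q/n},\qquad n\,\mathbb E|\langle x_1,U\rangle|^3\le C\beta q^{3/2}.$$

Since $K^2/n=(K/p)(Kp/n)\le\delta^2$, we conclude that

$$\Delta\le Cq\Big(\sqrt{q/n}+\sqrt{Kp/n}\Big)+C\beta q^{3/2}+C\frac{K}{\sqrt n}\,p\sqrt q\le C\sqrt\delta\,q^{3/2}. \tag{21}$$

**Step 3.** Observe that $1+p^2/n=\delta p/K$. Lemma A.2, applied to $\Sigma^{1/2}\tilde u$, gives

$$\mathbb E\,|U^T\Sigma U-\mathbb EU^T\Sigma U|\le C\sqrt\delta\,q. \tag{22}$$

The other $K-1$ terms of (19) have the same distribution. We show that each is within $C\delta^{1/4}q/K$ of a constant in $L^1$. Take $k=2$. Let $\mathbb E_2$ denote expectation over fold 2 with the other folds fixed, and write $G=G(s_2)$. Neither $G$ nor $R$ depends on fold 2, and $U=\tilde u(R+\xi_2)$. By polarization,

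$$\langle\xi_2,GU\rangle=\langle\xi_2,G\tilde u(R)\rangle+\tfrac14|v_+(\xi_2)|^2-\tfrac14|v_-(\xi_2)|^2,$$

where

$$v_\pm(z)=G^Tz\pm\{\tilde u(R+z)-\tilde u(R)\}.$$

The first term has conditional mean zero. By (16) and (18), its $L^1$ norm is at most $C\sqrt{q/K}\le C\sqrt\delta\,q/K$.

The maps $v_\pm$ vanish at zero and are $C$-Lipschitz by (18). So $\mathbb E_2|v_\pm(\xi_2)|^2\le Cp/K$, and Lemma A.2 gives

$$\mathbb E_2\big|\,|v_\pm(\xi_2)|^2-\mathbb E_2|v_\pm(\xi_2)|^2\big|\le C\Big\{\frac pK\Big(\frac1K+\frac{p^2}n\Big)\Big\}^{1/2}\le C\sqrt\delta\,\frac pK .$$

Therefore

$$\mathbb E\,\big|\langle\xi_2,GU\rangle-\mathbb E_2\langle\xi_2,GU\rangle\big|\le C\sqrt\delta\,q/K. \tag{23}$$

It remains to treat the conditional mean. For any $i$ in fold 2, symmetry gives $\mathbb E_2[U\xi_2^T]=K^{-1}\mathbb E_2G(\xi_{-1}-x_i)$. Applying (18) to both factors in $\operatorname{tr}(G\,\mathbb E_2[U\xi_2^T])$, we obtain

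$$\big|K\,\mathbb E_2\langle\xi_2,GU\rangle-\mathbb E_2H\big|\le C\delta^{1/4}p,\qquad H\equiv\operatorname{tr}\{\nabla\tilde u(\xi_{-2})\Sigma\,\nabla\tilde u(\xi_{-1})\Sigma\}. \tag{24}$$

Now $H$ is a function of the three independent sums $R$, $\xi_1$ and $\xi_2$. By Lemma A.1(b), it is $C\sqrt{p/t}$-Lipschitz in each. The Efron–Stein inequality over these three blocks, together with Lemma A.2, gives

$$\operatorname{Var}H\le C\,\frac pt\Big(1+\frac{p^2}n\Big)=C\sqrt\delta\,p^2. \tag{25}$$

Let $\mu=\mathbb EU^T\Sigma U+\kappa^{-1}\mathbb EH$. Combining (22)–(25) and summing over $k\ge2$ yields $\mathbb E|\Gamma-\mu|\le C\delta^{1/4}q$. Since $\mathbb E\Gamma=\tilde\tau^2$, this and (17) imply

$$\mathbb E|\Gamma-\tilde\tau^2|\le C\delta^{1/4}q,\qquad|\tau^2-\mu|\le C\delta^{1/4}q. \tag{26}$$

We can now prove the Normal approximation. For a 1-Lipschitz test function, Stein's equation has a solution $\chi$ with $\|\chi'\|_\infty\le1$ and $\|\chi''\|_\infty\le2$ (Chen, Goldstein and Shao 2011, Lemma 2.4). Let $\omega=\delta^{1/4}q/\tau^2$. The distance in (9) is at most 2, so we may assume that $\omega$ is below a small constant. Then $\tilde\tau\ge\tau/2$ by (17). Taking $\psi=\chi(\cdot/\tilde\tau)$ in (20), and using (21) and (26),

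$$d_W\big(\widetilde W/\tilde\tau,N(0,1)\big)\le\frac{C\delta^{1/4}q}{\tilde\tau^2}+\frac{C\sqrt\delta\,q^{3/2}}{\tilde\tau^3}\le C(\omega+\omega^{3/2})\le C\omega .$$

Also $\mathbb E|B_p/\tau-\widetilde W/\tilde\tau|\le C\delta^{1/4}\sqrt q/\tau\le C\omega$, by (17) and $\tau^2\le Cq$. This proves the first bound in (9).

**Step 4.** In this step $\approx$ means that the two sides differ by at most $C\delta^{1/4}q$ in $L^1$. Let $e_k=\sqrt n(\bar X_{-k}-T_k)=y_k-w(y_k)$. Since $h=\kappa\sqrt{t/n}$,

$$\nabla\tilde u(\xi_{-k})=\kappa(2J_k-I),\qquad\|J_k\|_{op}\le A .$$

We first compute $\mu$. We have $2e_1=y_1-u(\xi_{-1})$ and $|u-\tilde u|\le C\delta^{1/4}\sqrt p$, so

$$4\,\mathbb Ee_1^T\Sigma e_1\approx\mathbb Ey_1^T\Sigma y_1-2\,\mathbb Ey_1^T\Sigma U+\mathbb EU^T\Sigma U.$$

Here $\mathbb Ey_1^T\Sigma y_1=\kappa\operatorname{tr}\Sigma^2$. For $i$ outside fold 1, symmetry and (18) give

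$$\mathbb Ey_1^T\Sigma U=\mathbb E\operatorname{tr}\{\Sigma G(\xi_{-1}-x_i)\}\approx2\kappa\,\mathbb E\operatorname{tr}(J_1\Sigma^2)-\kappa\operatorname{tr}\Sigma^2.$$

Moreover,

$$\kappa^{-1}\mathbb EH=\kappa\big\{4\,\mathbb E\operatorname{tr}(J_1\Sigma J_2\Sigma)-4\,\mathbb E\operatorname{tr}(J_1\Sigma^2)+\operatorname{tr}\Sigma^2\big\}.$$

The terms in $\operatorname{tr}(J_1\Sigma^2)$ cancel in $\mu$, and (26) becomes

$$\tau^2\approx4\,\mathbb Ee_1^T\Sigma e_1+4\kappa\,\mathbb E\operatorname{tr}(J_1\Sigma J_2\Sigma)-2\kappa\operatorname{tr}\Sigma^2.$$

We compare this with (7) term by term. Given the data outside fold $k$, the quantity $e_k^T\widehat\Sigma_ke_k$ is a sample variance with mean $e_k^T\Sigma e_k$. By (13), its conditional variance is at most $Cp|e_k|^4/m\le C\delta|e_k|^4$. Together with Lemma A.2, this gives

$$e_k^T\widehat\Sigma_ke_k\approx e_k^T\Sigma e_k\approx\mathbb Ee_1^T\Sigma e_1.$$

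The matrix $\widehat\Sigma$ is a U-statistic of order two whose kernel has Frobenius norm at most $Cp$. Hence $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le Cp^2/n\le C\delta p$. For any matrices $J$ and $J'$ of bounded operator norm,

$$|\operatorname{tr}(J\widehat\Sigma J'\widehat\Sigma)-\operatorname{tr}(J\Sigma J'\Sigma)|\le C\big(\sqrt p\,\|\widehat\Sigma-\Sigma\|_F+\|\widehat\Sigma-\Sigma\|_F^2\big).$$

So $\widehat\Sigma$ may be replaced by $\Sigma$ in the last two terms of (7). Finally, the argument for (25) shows that $\operatorname{tr}(J_k\Sigma J_l\Sigma)\approx\mathbb E\operatorname{tr}(J_1\Sigma J_2\Sigma)$ for $k\ne l$. Averaging gives $\widehat V\approx\tau^2$, which completes the proof of Theorem 3.1. $\square$

**PROOF OF THEOREM 3.2.** It suffices to consider an arbitrary sequence $(f,T)$. The Lipschitz condition gives $n\,\mathbb E|\widehat\theta-\theta-b|^2\le Cp$. Hence $nL_p=O_P(q)$ and $q=O_P(p+nL_p)$. Since $B_p=O_P(\sqrt q)=o_P(q)$, we also have

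$$p+n|S_p|=O_P(q),\qquad q=O_P(p+n|S_p|).$$

By (8) and (9), $\widehat\tau=O_P(\sqrt q)$. The squared radius is $L_p+(z_\alpha\widehat\tau-B_p)/n$, so part 3 follows.

The coverage is $P(B_p\le z_\alpha\widehat\tau)$. Along a subsequence with $\tau^2\ge\delta^{1/6}q$, (9) gives $B_p/\tau\rightsquigarrow N(0,1)$ and $\widehat V/\tau^2\to1$ in probability. Since $\widehat\tau^2\ge\widehat V$, the coverage is at least $1-\alpha-o(1)$. Along a subsequence with $\tau^2<\delta^{1/6}q$, we have $B_p^2/\widehat\tau^2=O_P(\delta^{1/6}/\eta)=o_P(1)$, and the coverage tends to one. This proves part 1.

If $\tau^2/(\eta q)\to\infty$, the first case applies and the floor is $o_P(\tau^2)$. So $\widehat\tau/\tau\to1$ in probability, which gives the limits in part 2. If $f\ge c$, then

$$v^T\Sigma v=\min_a\int\Big(\sum_jv_j\phi_j-a\Big)^2f\ge c|v|^2.$$

By (8), $\tau^2\ge4cn|b|^2+2c^2(2\bar\lambda-1)^2p$. Under the stated condition, $\tau^2/q$ is therefore bounded away from zero. $\square$

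**PROOF OF THEOREM 3.3.** We use Theorem 1.1 of Zhai (2018). It concerns $r$ independent, identically distributed, centered vectors in $\mathbb R^p$ of length at most $\ell$. Their sum divided by $\sqrt r$ can be coupled to a Normal vector of the same covariance with $L^2$ error at most $5\sqrt p\,\ell(1+\log r)/\sqrt r$.

Thus we can couple $\xi_1$ and $\xi_{-1}$ to independent centered Normal vectors $\gamma_1$ and $\gamma_{-1}$, with the same covariances and $L^2$ errors at most $Cp\log n/\sqrt n$. The vectors $\gamma=\gamma_1+\gamma_{-1}$ and $\gamma'=\sqrt\kappa\,\gamma_{-1}$ are both $N(0,\Sigma)$, with cross-covariance $\kappa^{-1/2}\Sigma$.

Let $g=|w|$, and let $g_d$ be the component of degree $d$ in the Hermite expansion of $g(\Sigma^{1/2}\cdot)$. Then

$$\mathbb E\{g(\gamma)-g(\gamma')\}^2=2\sum_d(1-\kappa^{-d/2})\|g_d\|_2^2\le\frac CK\sum_dd\,\|g_d\|_2^2\le\frac CK,$$

because the last sum is the mean squared gradient of a $C$-Lipschitz function. Also $\|g(\gamma')-g(\kappa\gamma_{-1})\|_2\le C\sqrt p/K$. Since $K\le p$, we obtain $\|g(\xi)-g(y_k)\|_2\le C\epsilon$ for each $k$. By (16),

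$$\mathbb E|g(\xi)^2-g(y_k)^2|\le C\epsilon\sqrt q .$$

Now $g(\xi)^2=n|T(\bar X)-\theta|^2$, while

$$0\le\frac1K\sum_kg(y_k)^2-nL_p=\frac nK\sum_k|T_k-\widehat\theta|^2\le\frac nK\sum_k|T_k-T(\bar X)|^2.$$

The right side has mean at most $Cp/K\le C\epsilon\sqrt q$. This proves (11).

If $\epsilon^2=o(\eta)$, changing the center changes the pivot by $o_P(\sqrt{\eta q})$, which is $o_P(\widehat\tau)$. The proof of Theorem 3.2 is unaffected by such a change.

For part 2, fix $p>K$ and $\theta$, and let $w(y)=T(\theta+y)-\theta$. Apply (8), (9) and (11) to the uniform density, the Rademacher functions and the map $z\mapsto w(\sqrt nz)/\sqrt n$. Let $n\to\infty$ through multiples of $K$. Then $\delta\to K/p$, $\epsilon\to\sqrt p/K$, and the sample covariance matrices tend to $I_p$ in probability.

The $\xi_k$ converge jointly, with all moments, to independent $N(0,I_p/K)$ vectors. This is the joint law of the $(\bar X_k-\theta)/K$ in the Normal model. Hence the pivot, the two rescaled losses and $\widehat V$ converge jointly in law to their Normal counterparts, and $\tau^2$, $\sqrt n\,b$ and $\bar\lambda$ converge. By Fatou's lemma and lower semicontinuity of $d_W$, the three bounds pass to the limit.

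With $K=\lceil p^{2/3}\rceil$ we have $\delta\to0$ and $\epsilon^2=o(\eta)$ as $p\to\infty$. The proofs of Theorem 3.2 and of part 1 now apply unchanged. $\square$

**PROOF OF THEOREM 3.4.** *Part 1.* Here $\theta=0$, and the coordinates of the $X_i$ are independent random signs. We denote coordinates by superscripts. Let $g:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and equal to 1 on $[1,\infty)$. Define

$$\Phi(y)=\sqrt p\,y^1+\frac{g(y^1)}K\sum_{j=2}^p\cos(\sqrt Ky^j).$$

Since $p/K$ is bounded, so is $\|\nabla^2\Phi\|_{op}$. Fix $c>0$ with $c\|\nabla^2\Phi\|_{op}\le1/2$, and let

$$w(y)=\tfrac12\{y-c\nabla\Phi(y)\},\qquad T(z)=w(\sqrt nz)/\sqrt n.$$

Then $T=\nabla\Psi$ for a function $\Psi$ whose Hessian has eigenvalues in $[1/4,3/4]$. So $T$ has the form (12) with the convex penalty $\Psi^*-|\cdot|^2/2$, where $\Psi^*$ is the convex conjugate. By (14),

$$-\frac{B_p}c=\sqrt p\,\xi^1+\frac1K\sum_k\xi_k^1g'(y_k^1)\sum_{j\ge2}\cos(\sqrt Ky_k^j)-\frac1{\sqrt K}\sum_kg(y_k^1)\sum_{j\ge2}\xi_k^j\sin(\sqrt Ky_k^j).$$

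We may assume $\kappa\le1.1$. Since $|\cos a|\le e^{-a^2/20}$ for $|a|\le2.2$,

$$\mathbb E\cos(\sqrt Ky_k^j)=\cos^{n-m}(\kappa/\sqrt m)\to0,\qquad\mathbb E\cos(2\kappa\sqrt K\xi^j)=\cos^n(2\kappa/\sqrt m)\to0.$$

The first limit gives $\|\sum_j\cos(\sqrt Ky_k^j)\|_2=o(p)$. By Minkowski's inequality, the second term of $-B_p/c$ has $L^2$ norm $o(p/\sqrt K)=o(\sqrt p)$.

Next, $\|y_k^1-\xi^1\|_2=(K-1)^{-1/2}$. By Minkowski's inequality and independence of the coordinates, replacing $g(y_k^1)$ by $g(\xi^1)$ in the third term costs $O(\sqrt{p/K})=O(1)$ in $L^2$. Hence

$$-\frac{B_p}{c\sqrt p}=\xi^1+\frac{g(\xi^1)}{\sqrt p}\sum_{j\ge2}F_j+o_P(1),\qquad F_j=\frac1K\sum_kN_{kj}\sin(\kappa N_{kj}-\kappa\sqrt K\xi^j),$$

where $N_{kj}=\sqrt K\xi_k^j$ is a standardized sum of $m$ signs.

The $F_j$ are independent, identically distributed and independent of $\xi^1$. They have mean zero and fourth moment at most 3. Expanding the sine and averaging over $k$ gives

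$$\|F_j-\rho_n\cos(\kappa\sqrt K\xi^j)\|_2\le2/\sqrt K,$$

where

$$\rho_n=\mathbb E\,N_{kj}\sin(\kappa N_{kj})=\sqrt m\,\sin(\kappa/\sqrt m)\cos^{m-1}(\kappa/\sqrt m)\in[1/5,1].$$

So $\operatorname{Var}F_j=\rho_n^2/2+o(1)$. By Lyapunov's theorem, every subsequence has a further subsequence along which

$$-B_p/(c\sqrt p)\rightsquigarrow Z+\rho\,g(Z)Z',$$

with $\rho>0$ and $Z,Z'$ independent standard Normal variables. The limit is negative whenever $Z<0$. It is also negative with positive probability given $Z>1$. This proves part 1.

*Part 2.* Use the same $\Phi$ with $K=p$, and take $T=w$. Direct differentiation gives

$$-\frac{B_p}c=\langle Y,\nabla\Phi(Y)\rangle-\operatorname{tr}\nabla^2\Phi(Y)=\sqrt p\,Y^1+g(Y^1)\sum_{j\ge2}\cos(\sqrt p\,Y^j)+O_P(1).$$

We obtain the same limit, with $\rho=1/\sqrt2$.

*Part 3.* Let $T$ be the constant vector $a$ determined by

$$\sum_ja_j\phi_j(y)=p\Big\{\frac1{p+1}-1\Big(y<\frac1{p+1}\Big)\Big\}.$$

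This has the form (12), with a penalty that is infinite except at $a$. Let $\nu$ count the observations below $1/(p+1)$. By (14), $B_p=p(1-2\nu)-\kappa Q$, and $Q=O_P(\sqrt p)$. Since $\nu$ is asymptotically Poisson with mean $1/2$, we get $P(B_p>0)\to e^{-1/2}>1/2$. $\square$

## 5 Examples

**Convex regularization.** Theorems 3.1–3.3 hold with $A=1$, uniformly over all penalties in (12). This covers soft and block soft thresholding, sorted $\ell_1$ penalties, and total variation penalties on the fitted density. It also covers least squares under the constraint that the fitted density be nonnegative, monotone or convex. No property of the solution or of its active set has to be verified.

**Tuned linear shrinkage.** Let $\Lambda$ be any nonempty closed convex subset of $[0,1]^p$, and fix noise levels $v_j$, for example $v_j=1/n$. Let $T(z)=(\widehat\lambda_jz_j)_{j\le p}$, where $\widehat\lambda$ minimizes the estimated risk

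$$\sum_j\big\{\lambda_j^2v_j+(1-\lambda_j)^2(z_j^2-v_j)\big\}$$

over $\Lambda$. For monotone modulators this is the REACT estimator. We claim that $T$ is 2-Lipschitz, including the tuning step.

Let $a=1-\widehat\lambda(z)$ and $a'=1-\widehat\lambda(z')$. Adding the two first-order optimality conditions gives

$$\sum_j(a_j-a_j')(a_jz_j^2-a_j'z_j'^2)\le0.$$

For each $j$,

$$(a_jz_j-a_j'z_j')^2=(a_j-a_j')(a_jz_j^2-a_j'z_j'^2)+a_ja_j'(z_j-z_j')^2.$$

Summing shows that $z-T(z)$ is well defined and 1-Lipschitz, which proves the claim. So the theorems apply to every convex class of modulators, with no entropy condition.

**The full density.** Suppose that $f\le M$ and that its cosine coefficients satisfy $\sum_jj^{2s}\theta_j^2\le C_0$, with $s>1/4$ and $C_0$ known. Take $p\asymp n^{2/(4s+1)}$, which is $o(n)$, and add $C_0p^{-2s}$ to the squared radius. By Theorem 3.2, the enlarged ball is honest for $f$ itself, and its squared radius is at most

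$$2L_p+O_P\big(n^{-4s/(4s+1)}\big).$$

This is the order obtained by Robins and van der Vaart (2006) with sample splitting. The restriction $p=o(n^{1/3})$ would permit this choice of $p$ only for $s>5/4$.

## 6 Discussion

The Lipschitz condition suffices for the pivot method, provided the loss estimate leaves out enough data. Theorem 3.4 shows why this matters. A Lipschitz map can oscillate on a fine scale, and a single coordinate of the data can switch the oscillation on or off. SURE and leave-one-out cross-validation respond to this, while cross-validation with $K=o(p)$ does not.

Beyond the range of Theorem 3.3, an honest ball centered at $T(\bar X)$ is obtained by adding $|T(\bar X)-\widehat\theta|$ to the radius. The square of this correction has mean at most $Cp/(nK)$, which can be made $o(\sqrt p/n)$ when $p=o(n^{2/3})$. We have not proved exact coverage for that ball.

Several other questions remain. We do not know the best exponent in (9), or whether $Kp=o(n)$ is needed when $K$ grows. The constants have not been optimized, and we have not studied finite-sample coverage numerically. Discontinuous rules, such as hard thresholding, are not covered.

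## Appendix: Lipschitz Functions of Sums of Independent Vectors

The $x_i$ are not Normal and may be discrete, so no Poincaré inequality is available for their sums. The two lemmas below replace it. They use only (13).

We first record a form of Bessel's inequality. If $\zeta$ is a centered random vector with $\|\operatorname{Cov}\zeta\|_{op}\le a$, then for every random vector $V$,

$$\|\mathbb E\,V\zeta^T\|_F^2\le a\,\mathbb E|V|^2. \tag{27}$$

Indeed, row $j$ has squared length $\sup_{|e|=1}(\mathbb E\,V_j\langle\zeta,e\rangle)^2\le a\,\mathbb EV_j^2$.

**LEMMA A.1.** *Let $v$ be a 1-Lipschitz map from $\mathbb R^p$ to a Euclidean space. Let $t\ge p/n$ and $v_t(s)=\mathbb E\,v(s+\sqrt tZ)$, where $Z\sim N(0,I_p)$. Then:*

*(a) $v_t$ is smooth and 1-Lipschitz, and $|v_t-v|\le\sqrt{tp}$.*

*(b) $\|\nabla v_t(s)-\nabla v_t(s')\|_F\le|s-s'|/\sqrt t$.*

*(c) $\mathbb E\langle e,v_t(s+x)-v_t(s)\rangle^2\le C/n$ for every $s$ and every unit vector $e$.*

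PROOF. Part (a) is immediate. For (b), use $\nabla v_t(s)=t^{-1/2}\mathbb E[v(s+\sqrt tZ)Z^T]$, and apply (27) with $\zeta=Z$ and $V=v(s+\sqrt tZ)-v(s'+\sqrt tZ)$.

For (c), expand $g(z)=\langle e,v(s+\sqrt tz)\rangle$ in Hermite polynomials. Let $c_d$ be the symmetric coefficient tensor of degree $d$, normalized so that $\operatorname{Var}g(Z)=\sum_{d\ge1}\|c_d\|_F^2$. The Gaussian Poincaré inequality bounds this sum by $t$. For a monic Hermite polynomial with multi-index $\nu$, we have $\mathbb EH_\nu(Z+a)=a^\nu$. Hence

$$\langle e,v_t(s+x)-v_t(s)\rangle=\sum_{d\ge1}\frac{\langle c_d,x^{\otimes d}\rangle}{t^{d/2}\sqrt{d!}} .$$

Write $c_dx$ for the contraction of $c_d$ with $x$ in one index. Then

$$|\langle c_d,x^{\otimes d}\rangle|\le\beta^{d-1}\|c_dx\|_F,\qquad\mathbb E\|c_dx\|_F^2\le\frac Mn\|c_d\|_F^2.$$

By the Minkowski and Cauchy–Schwarz inequalities, the second moment in (c) is at most

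$$\frac M{nt}\Big(\sum_{d\ge1}\|c_d\|_F^2\Big)\sum_{d\ge1}\frac{(\beta^2/t)^{d-1}}{d!}\le\frac{Me^{4M}}n.\qquad\square$$

**LEMMA A.2.** *Let $\zeta=x_1+\dots+x_r$. If $g:\mathbb R^p\to\mathbb R$ is 1-Lipschitz, then*

$$\operatorname{Var}g(\zeta)\le C\,\frac{r+p^2}n .$$

*If $v$ is a 1-Lipschitz map into a Euclidean space, then*

$$\mathbb E\big|\,|v(\zeta)|^2-\mathbb E|v(\zeta)|^2\big|\le C\Big\{\frac{r+p^2}n\,\mathbb E|v(\zeta)|^2\Big\}^{1/2}.$$

PROOF. Apply Lemma A.1 with $t=p/n$. By (a), $|g-g_t|\le p/\sqrt n$. By the Efron–Stein inequality and (c),

$$\operatorname{Var}g_t(\zeta)\le\sum_{i=1}^r\mathbb E\{g_t(\zeta)-g_t(\zeta-x_i)\}^2\le Cr/n.$$

This gives the first bound. For the second, let $N=|v(\zeta)|$ and let $N'$ be an independent copy. Then

$$\mathbb E|N^2-\mathbb EN^2|\le\|N-N'\|_2\,\|N+N'\|_2,$$

and the first bound applies to $g=|v|$. $\square$

## References

AUSTERN, M. and ZHOU, W. (2025). Asymptotics of cross-validation. *Ann. Inst. H. Poincaré Probab. Statist.* **61**, 2804–2865.

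BAYLE, P., BAYLE, A., JANSON, L. and MACKEY, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **33**, 16339–16350.

BELLEC, P. C. and ZHANG, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

BULL, A. D. and NICKL, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* **156**, 889–919.

CHATTERJEE, S. (2008). A new method of normal approximation. *Ann. Probab.* **36**, 1584–1610.

CHEN, L. H. Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

FAVA, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

GENOVESE, C. R. and WASSERMAN, L. (2005). Confidence sets for nonparametric wavelet regression. *Ann. Statist.* **33**, 698–729.

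JANG, W., GENOVESE, C. and WASSERMAN, L. (2004). Nonparametric confidence sets for densities. Technical report.

KUMAR, R., LOKSHTANOV, D., VASSILVITSKII, S. and VATTANI, A. (2013). Near-optimal bounds for cross-validation via loss stability. *Proc. 30th Int. Conf. Machine Learning*.

LERASLE, M. (2012). Adaptive non-asymptotic confidence balls in density estimation. *ESAIM Probab. Stat.* **16**, 61–85.

LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–1008.

LIU, S., PANIGRAHI, S. and SOLOFF, J. A. (2024). Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423.

MOREAU, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93**, 273–299.

PINTELAS, E. (2027). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.

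RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9**, 65–78.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

ZHAI, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170**, 821–845.
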